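\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rG}{\rho_{\mathrm G}}
\newcommand{\rM}{\rho_{\mathrm M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Minimax rates for federated mixtures of many linear regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the federated mixture of linear regressions (FMLR), each of $m$ clients holds $n$ observations generated by one of $K$ unknown vectors in $\R^d$. We determine how accurately these vectors can be recovered when nothing is assumed about their positions. Let $m$ lie between a fixed power of $Kd$ and $\exp(cK^{1/10})$. For Gaussian covariates and Gaussian noise of variance $\sigma^2$, the minimax rate for the largest error over the components is
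\[
\frac{\sigma\log K}{\sqrt{\log m\cdot\max\{n,\log m\}}}\qquad\text{for every }n\ge1.
\]
Under moment conditions alone, and for $n\gtrsim\log(Kd)$, it is
\[
\frac{\sigma\log K}{\sqrt{n\cdot\min\{n,\log m\}}}.
\]
A polynomial-time algorithm attains both rates without separation, initialization or a bound on the parameters. The rates coincide up to $m=e^n$. Past that point the first does not depend on $n$ and the second does not depend on $m$. We also find the rate for clients of unequal sizes, and the signal-to-noise ratio at which polynomially many clients suffice.
\end{abstract}

\noindent\textbf{MSC:} Primary 62H12, 62C20; secondary 62H30.\\
\textbf{Keywords:} Federated learning, mixture of linear regressions, minimax rate, signal-to-noise ratio.

\section{Introduction}

Federated learning is most useful when there are many clients and none has enough data to fit a model alone. Pooling their information is straightforward if all of them follow the same model. When they fall into several unknown groups, the server must learn the models without knowing who belongs to which, and a small client may be impossible to classify even when the models are known.

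The federated mixture of linear regressions isolates this difficulty. There are $K$ regression vectors, and all $n$ observations of a client come from one of them. Tao, Chandak and Kulkarni \cite{TCK} study the Expectation-Maximization (EM) algorithm in this model. They assume a signal-to-noise ratio (SNR) of order at least $\sqrt K$ and a starting point close to the truth. Their bounds change form at $m\asymp e^n$ and deteriorate with the largest distance $\Delta_{\max}$ between components. They leave open whether the SNR condition is tight, what the minimax dependence on the parameters is, and what happens for heavy-tailed or bounded data. Behind these lies a question that concerns the model rather than any one algorithm:
\textit{How accurately can $m$ clients with $n$ observations each recover an arbitrary mixture of $K$ regressions, and can they do so efficiently?}

\subsection{Our contributions}

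We answer this question up to constant factors when the number of components is large, meaning that $K$ lies between a power of $\log m$ and a small power of $m$. The loss is that of \cite{TCK}: the largest error over the components, after relabeling. The minimax rates are as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & $m\le e^n$ & $m\ge e^n$\\
\midrule
Gaussian data, any $n\ge1$ & $\sigma\log K/\sqrt{n\log m}$ & $\sigma\log K/\log m$\\
Moment conditions, $n\gtrsim\log(Kd)$ & $\sigma\log K/\sqrt{n\log m}$ & $\sigma\log K/n$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:upper} attains these rates in polynomial time, uniformly over all of $(\R^d)^K$. Components may coincide, nearly coincide or lie arbitrarily far apart. Theorem~\ref{thm:lower} shows that no estimator does better. To our knowledge, the rate was not known for growing $K$ for any value of $n$, even without computational constraints. Corollary~\ref{cor:rate} extends it to clients of unequal sizes. Corollary~\ref{cor:snr} shows that the starting point assumed in \cite{TCK} can be found with polynomially many clients exactly when $\mathrm{SNR}^2\gtrsim\log K/(n+\log K)$. Our estimator is not EM, and we make no claim about EM's iterates.

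Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} gives the model and the algorithm, Section~\ref{sec:results} states the main results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{Regression with heterogeneous clients:}
Local guarantees are available for clustered federated learning \cite{GCYR}, for federated EM \cite{RGO,TCK} and for centralized EM \cite{KC}. Methods that need no starting point \cite{KSSKO,SXY,JSKDO} rely on some clients whose size grows polynomially in $K$. Sum-of-squares methods \cite{KSKO,DKKLP} lower this size to a power of $\log K$, at quasi-polynomial cost. In particular, the list-decoding algorithm of \cite{DKKLP} then has error of order $\sigma\log K/\sqrt n$, a bound that does not improve with $m$.

\medskip\noindent
\textbf{Mixtures of many regressions:}
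For $n=1$, separated components can be recovered at low noise in subexponential \cite{CLS} and quasi-polynomial \cite{DK20} time. The closest algorithmic work is that of Cao, Qi and Wang \cite{CQW}, which builds on \cite{DK25}. In polynomial time they learn the law of the data in total variation, and they recover the vectors exactly when $\sigma=0$. For $\sigma>0$ their procedure locates the vectors to within a polynomial multiple of $\sigma$. Our error is a vanishing multiple of $\sigma$ once $\log m/\log K$ or $n/\log K$ grows, and our estimate also has the right multiplicities. In the other direction, \cite[Section 8.11]{DK20} gives two mixtures at total variation distance $\exp(-\Omega(K^{2/3}))$ whose parameters differ by $\Omega(\sigma K^{-2/3})$. This is a lower bound of order $\sigma/\log m$ at one scale of $m$.

\medskip\noindent
\textbf{Minimax rates for mixing distributions:}
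For a fixed number of components the rates are polynomial in the sample size, with an exponent of order $1/K$ \cite{HK,WY,DWYZ}. They do not describe our regime. For binomial mixtures, the $W_1$ rate passes from $1/n$ to $1/\sqrt{n\log m}$ \cite{TKV,VKVK}. This is a one-dimensional precursor of the second row of our table. Vandermeulen and Scott \cite{VS} show that a general mixture needs groups of $2K-1$ observations to be identifiable. Our rate $\sigma\log K/n$ measures the ambiguity left by much smaller groups.

\medskip\noindent
\textbf{Techniques:}
Compressing tensor powers one level at a time is due to Li and Liu \cite{LL} and Diakonikolas and Kane \cite{DK25}; see also \cite{CQW}. Shrinking a cover by constant factors comes from \cite{DK20}, and crossing empty scales by least squares from \cite{CQW}. Gaussian splitting, and the use of independent views for selecting and for fitting, appear in \cite{TH}. Random frequencies and random filters are standard in super-resolution and sparse Fourier transforms \cite{HuK,HIKP}. The proof of Theorem~\ref{thm:sep} adapts the pigeonhole argument of \cite{RV}. The sharp rates come from three further ingredients: estimating a high frequency as a power of a low one, decoding with multiplicities and without separation, and an equal-weight moment-matching construction that gains the factor $\log K$.

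\section{Problem Setup and Algorithm}\label{sec:setup}

\subsection{The FMLR model}

Fix $\theta^*=(\theta_1^*,\dots,\theta_K^*)\in(\R^d)^K$ with $K\ge2$. Independently of the others, each client draws a hidden label $Z$ uniformly from $[K]$. Given $Z$, it observes $n$ i.i.d.\ pairs $(X_i,Y_i)$ with
\[
Y_i=\ip{X_i}{\theta_Z^*}+\varepsilon_i .
\]
Since the $\theta_k^*$ may coincide, the model includes all mixing weights that are multiples of $1/K$. We consider two sets of conditions. The first is that of \cite{TCK}, and it implies the second.

\begin{assumption}[Gaussian data]\label{as:G}
$X_i\sim\N(0,I_d)$, $\varepsilon_i\sim\N(0,\sigma^2)$ and $Z$ are independent.
\end{assumption}

\begin{assumption}[Moment conditions]\label{as:M}
For a constant $\kappa\ge3$, conditionally on each value of $Z$,
\[
\E[X_iX_i^T]=I_d,\quad \E\ip{X_i}{u}^4\le\kappa\|u\|^4\ \ \forall u,\quad \E[\varepsilon_i\mid X_i]=0,\quad \E[\varepsilon_i^2\mid X_i]\le\sigma^2 .
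\]
The law of $(X_i,\varepsilon_i)$ is otherwise unknown and may depend on $Z$.
\end{assumption}

\subsection{Notation}

\begin{itemize}
\item $K$, $\kappa$ and $\sigma>0$ are known, and $L=\log K$.
\item $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest distances between components, and $\mathrm{SNR}=\Delta_{\min}/\sigma$.
\item The loss is $\dist(\theta,\theta^*)=\min_\pi\max_k\|\theta_{\pi(k)}-\theta_k^*\|$, with the minimum over permutations.
\item An \emph{$r$-cover} is a set of at most $K$ points, called centers, such that each $\theta_k^*$ is within $r$ of a center.
\item $\varphi(\xi)=K^{-1}\sum_ke^{\ii\ip{\xi}{\theta_k^*}}$ is the Fourier transform of the mixing distribution.
\end{itemize}
The two rates are
\[
\rG=\frac{\sigma L}{\sqrt{\log m\cdot\max\{n,\log m\}}},\qquad
\rM=\frac{\sigma L}{\sqrt{n\cdot\min\{n,\log m\}}}.
\]
All constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend at most on $\kappa$. Running time counts real arithmetic operations. Elementary functions and Gaussian or uniform draws have unit cost, and eigendecompositions have polynomial cost.

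\subsection{The algorithm}\label{sec:alg}

In this subsection we scale the responses so that $\sigma=1$, and assume
\begin{equation}\label{eq:range}
(Kd)^C\le m\le e^K
\end{equation}
for a sufficiently large constant $C$, chosen after all other constants. Note that \eqref{eq:range} forces $K$ to be large. The algorithm repeatedly turns an $r$-cover into an estimate with loss at most $r/2$. It does so by evaluating $\varphi$ at random frequencies.

A \emph{$t$-oracle} is a procedure that is trained once and then answers calls. On input $\xi$, a call uses fresh clients and fresh randomness and returns a number $F(\xi)$ in the complex unit disc. We require that
\[
\E|F(\xi)-\varphi(\xi)|^2\le K^{-200}\qquad\text{when }\xi\sim\N(0,t^2I_d),
\]
where the expectation covers the training, the independent input $\xi$ and the call. The training and each call may use at most $m^{1/3}$ clients, and $n(Kd)^{O(1)}$ operations per client.

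\begin{proposition}[One observation per client]\label{prop:one}
There is $c>0$ such that, under Assumption~\ref{as:G} and given an $r$-cover, one can construct a $t$-oracle for every
\[
0<t\le\min\Big\{\frac Kr,\ \frac{c\log m}{\sqrt L}\Big\}.
\]
\end{proposition}

\begin{proposition}[Many observations per client]\label{prop:many}
There are $c,C_0>0$ such that, under Assumption~\ref{as:M} with $n\ge C_0\log m$ and given an $r$-cover, one can construct a $t$-oracle for every
\[
0<t\le\frac{c\log m}{\sqrt L\,\big(r+\sqrt{(\log m)/n}\big)}.
\]
\end{proposition}

The two constructions share one idea. Under Assumption~\ref{as:G}, the obvious estimate $e^{\ii tY+t^2/2}$ of $\varphi(tX)$ has second moment $e^{t^2}$, so it stops at $t\asymp\sqrt{\log m}$. We instead write $e^{\ii\ip\xi\theta}=(e^{\ii\ip{\xi/q}\theta})^q$. Since $\theta$ takes only $K$ values, we can learn a nearly unbiased estimate of the inner factor whose second moment is $K^{O(1)}$, whatever the dimension. A client multiplies $q$ such estimates, at cost $K^{O(q)}$. This allows $q\asymp\log m/L$. A large client obtains the $q$ factors from disjoint parts of its data, and a small client obtains them by splitting one Gaussian covariate.

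\begin{proposition}[Decoding]\label{prop:decode}
There is a constant $C_1$ with the following property. Given an $r$-cover and $t$-oracles for $O(L)$ prescribed values $t\le C_1\sqrt L/r$, one can compute $\widehat\theta$ such that $\dist(\widehat\theta,\theta^*)\le r/6$ with probability at least $3/4$. This takes $(Kd)^{O(1)}$ calls and further operations.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:A}. The frequencies required by Proposition~\ref{prop:decode} are available until $r$ has dropped to order $\rG$. The complete algorithm finds a first cover by least squares and then halves its radius down to that level. Appendix~\ref{app:upper} gives the details.

\section{Main Results}\label{sec:results}

We begin with the guarantee for the algorithm.

\begin{theorem}[Uniform recovery in polynomial time]\label{thm:upper}
There is a constant $C$ such that, whenever $(Kd)^C\le m\le e^K$, the following bounds hold for every $\theta^*\in(\R^d)^K$ with probability at least $1-1/K$.
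\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:G}, for every $n\ge1$, $\dist(\widehat\theta,\theta^*)\le C\rG$.
\item[(b)] Under Assumption~\ref{as:M}, for every $n\ge C\log(Kd)$, $\dist(\widehat\theta,\theta^*)\le C\rM$.
\end{enumerate}
In each case $\widehat\theta$ is computed in at most $mn(Kd)^C$ operations, and each client is contacted at most once.
\end{theorem}

The error, the number of clients and the number of operations are all free of $\Delta_{\max}$. Thus, in the range \eqref{eq:range}, the growth with $\Delta_{\max}$ seen in the bounds of \cite{TCK} is not a limitation of the model.

For the lower bound in the Gaussian case we allow client $j$ to hold $n_j$ observations, with $n_1\ge\dots\ge n_m\ge1$. The relevant quantity is
\[
\Xi=\max_{j\in[m]}\sqrt{\log(Kj)\,\big(n_j+\log(Kj)\big)},
\]
which plays the role of the highest frequency visible in the data.

\begin{theorem}[Lower bounds]\label{thm:lower}
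Let $d\ge1$ and $K\ge(7\log(Km))^{10}$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:G} there are $\theta,\theta'$ with $\dist(\theta,\theta')\ge\sigma L/(204\,\Xi)$ for which the laws of the whole data set are within $1/K$ in total variation.
\item[(b)] Let every client hold $n$ observations, with $L\le n\le\log m$. There are two models satisfying Assumption~\ref{as:M}, with bounded data and $\dist(\theta,\theta')\ge\sigma L/(24n)$, in which a client's data have exactly the same law.
\end{enumerate}
\end{theorem}

Define the minimax error as the infimum of those $\epsilon$ for which some estimator has loss at most $\epsilon$ with probability at least $2/3$ in every model of the class. Write $\mathcal R_{\mathrm G}$ and $\mathcal R_{\mathrm M}$ for its values under Assumptions~\ref{as:G} and~\ref{as:M}.

\begin{corollary}[Minimax rates]\label{cor:rate}
Let $j_0=\lceil(Kd)^C\rceil$ and $j_0\le m\le\exp(K^{1/10}/14)$. Then
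\[
\mathcal R_{\mathrm G}\asymp\rG\quad\text{for all }n\ge1,\qquad
\mathcal R_{\mathrm M}\asymp\rM\quad\text{for all }n\ge C\log(Kd).
\]
For clients of unequal sizes with $n_1\le2n_{j_0}$, we have $\mathcal R_{\mathrm G}\asymp\sigma L/\Xi$.
\end{corollary}

The boundary $\log m\asymp n$, which appears in the analysis of EM in \cite{TCK}, is therefore a phase transition of the estimation problem itself. Below it, heavy tails cost nothing and quadrupling $n$ halves the rate. Above it, the two classes behave in opposite ways. With Gaussian data, one observation per client is as good as $n$, up to a constant. Under moment conditions, further clients do not help, because Theorem~\ref{thm:lower}(b) is a failure of identifiability. For unequal sizes as in the corollary, it is rate-optimal to keep the $j$ largest clients, for the best $j$, and truncate them to a common size.

The hard pairs in Theorem~\ref{thm:lower} have repeated components. The next result shows that separated mixtures are almost as hard.

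\begin{theorem}[Separated components]\label{thm:sep}
Let $K$ be sufficiently large, $d\ge L$, and $m=K^Q$ with $1\le Q\le L$. Put $\Delta=c\rG/\log(eQ)$ for a small constant $c$. Under Assumption~\ref{as:G} there are $\theta,\theta'$, each with $\Delta_{\min}\ge\Delta$, such that $\dist(\theta,\theta')\ge\Delta$ and the laws of the whole data set are within $1/K$ in total variation.
\end{theorem}

\begin{corollary}[SNR threshold]\label{cor:snr}
Fix $\alpha\in(0,1/4)$ and suppose Assumption~\ref{as:G} holds. Let $K\to\infty$, with $n$, $\Delta$ and $d$ depending on $K$ and $L\le d\le K^{O(1)}$. Consider the task of achieving loss at most $\alpha\Delta$ with probability $2/3$ whenever $\Delta_{\min}\ge\Delta$. It can be done with $K^{O(1)}$ clients if and only if
\[
\liminf_{K\to\infty}\ \frac{\Delta^2}{\sigma^2}\cdot\frac{n+\log K}{\log K}>0,
\]
and in that case it can be done in polynomial time.
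\end{corollary}

So the initialization that local analyses assume is available far below $\mathrm{SNR}\asymp\sqrt K$. The results of this section are proved in Appendix~\ref{app:B}, using the lemmas in Appendix~\ref{app:C}.

\section{Conclusions and future work}\label{sec:conclusion}

We have determined the minimax rate for federated mixtures of many regressions, for Gaussian data and under moment conditions, and attained it in polynomial time. Three questions remain.
\begin{itemize}
\item \textbf{The range of $m$:} Our exponent $C$ is very large, so the algorithm is not practical as it stands. We do not know the rate when $m$ is close to $Kd$, or when $\log m$ is close to $K$.
\item \textbf{Very small non-Gaussian clients:} Under Assumption~\ref{as:M} we do not know the smallest $n$ for which the minimax error is finite.
\item \textbf{Communication:} Training the oracle of Proposition~\ref{prop:one} takes polynomially many rounds. It would be useful to reach the same rate in few rounds with short messages, or with a variant of EM.
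\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:A}

Throughout, $\sigma=1$, \eqref{eq:range} holds, and $\delta=K^{-201}$. To \emph{split} $x\sim\N(0,QhI_d)$ into $Q$ parts, draw independent $g_1,\dots,g_Q\sim\N(0,hI_d)$ with average $\bar g$, and set $\omega_l=x/Q+g_l-\bar g$. A covariance computation shows that the $\omega_l$ are i.i.d.\ $\N(0,hI_d)$. Their sum is $x$.

\subsection{Proof of Proposition~\ref{prop:one}}

Put $q=\lceil t/\sqrt L\rceil$ and $\tau=t/q$. Then $\tau^2\le L$, $\tau r\le K$ and $q\le2c\log m/L\le K$. Let $N=\lceil2K^7/\delta^3\rceil$ and $h=\tau^2/N$.

\subsubsection*{Features of one part}
Let $\omega\sim\N(0,hI_d)$. For each center $x$, take the function $e^{\ii\ip\omega x}$ and the $d$ coordinates of $h^{-1/2}\omega e^{\ii\ip\omega x}$. These $d+1$ functions are orthonormal in $L^2$. Inner products between the functions of different centers are explicit Gaussian integrals. So we can compute an orthonormal basis $\psi_1,\dots,\psi_p$ of the span over all centers, with $p\le K(d+1)$. Define
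\[
z(\omega)=\big(\overline{\psi_1(\omega)},\dots,\overline{\psi_p(\omega)}\big)^T,\qquad
v_k=\E\big[e^{\ii\ip\omega{\theta_k^*}}z(\omega)\big].
\]
Then $\E[zz^*]=I_p$, and $\|v_k\|\le1$ by Bessel's inequality. Let $x$ be a center within $r$ of $\theta_k^*$, and put $u=h\|\theta_k^*-x\|^2\le K^2/N$. Projecting only on the functions attached to $x$ gives $\|v_k\|^2\ge(1+u)e^{-u}\ge1-u^2$. Hence
\begin{equation}\label{eq:norm}
\|v_k\|^{2N}\ge1-K^4/N\ge1-\delta^3/(2K^3).
\end{equation}

\subsubsection*{Training}
For any $Q$, a client with observation $(X,Y)$ can split $\sqrt{Qh}\,X$ into $\omega_1,\dots,\omega_Q$ and form $a=\exp(\ii\sqrt{Qh}\,Y+Qh/2)$. The parts are independent of $Z$, and averaging over the noise gives
\begin{equation}\label{eq:split}
\E[a\mid\omega_1,\dots,\omega_Q,Z]=\prod_{l=1}^Qe^{\ii\ip{\omega_l}{\theta_Z^*}},\qquad |a|^2=e^{Qh}.
\end{equation}
For $j\le N$, take $Q=2j$, $z_l=z(\omega_l)$ and $z_l'=z(-\omega_{j+l})$. By \eqref{eq:split}, the hypotheses of Lemma~\ref{lem:compress} hold for $v=v_Z$, with $K'=K$ and $V=K^2$. Apply that lemma with $\epsilon=\delta^3/(2K^3)$, which takes $K^{O(1)}d^2$ clients. By \eqref{eq:norm}, the vectors $b_k=\Phi_Nv_k^{\otimes N}$ satisfy
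\begin{equation}\label{eq:bk}
\sum_k\E\big(1-\|b_k\|^2\big)\le\delta^3/K^2 .
\end{equation}

For a block $\Omega=(\omega_1,\dots,\omega_N)$ of i.i.d.\ parts, define
\[
f(\Omega)=\Phi_N\big(z(\omega_1)\otimes\dots\otimes z(\omega_N)\big),\qquad
\chi_k(\Omega)=e^{\ii\ip{\omega_1+\dots+\omega_N}{\theta_k^*}} .
\]
Given the training, $\E[ff^*]=I$ and $\E[\chi_kf]=b_k$. Thus $f^*b_k$ is the orthogonal projection of $\chi_k$ on the span of the coordinates of $\bar f$, and
\begin{equation}\label{eq:proj}
\E_\Omega|\chi_k-f^*b_k|^2=1-\|b_k\|^2 .
\end{equation}

\subsubsection*{Calls}
On input $\xi$, the server splits $\xi/q\sim\N(0,\tau^2I_d)$ into a block $\Omega_0$. Each client takes $Q=qN$, groups its parts into blocks $\Omega_1,\dots,\Omega_q$, and returns
\[
S=a\prod_{l=1}^qf(\Omega_0)^*f(\Omega_l).
\]
Let $\G$ consist of the training and $\Omega_0$. By \eqref{eq:split} and the independence of the blocks,
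\[
\E[S\mid\G,Z=k]=\big(f(\Omega_0)^*b_k\big)^q,\qquad
\E\big[|S|^2\mid\G,Z\big]=W^q,\quad W=e^{\tau^2}\|f(\Omega_0)\|^2 .
\]
We have $\E W\le K^2$ and $\chi_k(\Omega_0)=e^{\ii\ip\xi{\theta_k^*}/q}$. By \eqref{eq:bk} and \eqref{eq:proj}, Lemma~\ref{lem:power} applies with the label as the state. It gives mean squared error at most $25\delta\le K^{-200}$ from $K^{O(q)}$ clients. This number is at most $m^{1/3}$ when $c$ is small. \qed

\subsection{Proof of Proposition~\ref{prop:many}}

Let $R=C'(r+\sqrt{(\log m)/n})$, with $C'\ge4$ as in Lemma~\ref{lem:center}. Put $q=\lceil tR/\sqrt L\rceil$ and $\lambda=tR/q\le\sqrt L$. Let $J=\lceil C''L\rceil$ for a large absolute constant $C''$. If $c$ is small, then $Jq\le\log m$, and in particular $q\le K$.

\subsubsection*{Local estimates}
Each client uses half of its data to choose a center $x$ by Lemma~\ref{lem:center}. In the analysis, we replace $x$ by the center nearest to $\theta_Z^*$ whenever $\|\theta_Z^*-x\|>R$. This affects the training or a given call with probability at most $m^{-2}$, so it changes the mean squared error by at most $4m^{-2}$.

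The client's \emph{state} is $\zeta=(Z,x)$, which takes at most $K^2$ values. Put $v=(\theta_Z^*-x)/R$, so that $\|v\|\le1$. The other half of the data contains $3Jq$ disjoint groups of size $n_0=\lfloor n/(6\log m)\rfloor$. Each group yields a vector
\[
z=\frac1{Rn_0}\sum_{i\in\text{group}}X_i\big(Y_i-\ip{X_i}x\big).
\]
Given $\zeta$, these vectors are independent with mean $v$. For large $C_0$,
\begin{equation}\label{eq:z}
\E[zz^T\mid\zeta]\preceq\Big(1+\frac\kappa{n_0}+\frac1{R^2n_0}\Big)I_d\preceq4I_d .
\end{equation}

\subsubsection*{Training}
By \eqref{eq:z}, Lemma~\ref{lem:compress} applies with $a=1$, $N=J$, $K'=K^2$ and $V=16^J$. We choose its accuracy $\epsilon$ below. It gives real maps $\Phi_0,\dots,\Phi_J$. With $e_\zeta=\max_{j\le J}\|(I-\Phi_j^T\Phi_j)v^{\otimes j}\|$, and $\pi_\zeta$ the probability of state $\zeta$,
\begin{equation}\label{eq:ezeta}
\sum_\zeta\pi_\zeta\,\E e_\zeta^2\le J\epsilon .
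\end{equation}

\subsubsection*{Calls}
Write the input as $\xi=t\gamma$, with $\gamma\sim\N(0,I_d)$. Then $\ip\xi{\theta_Z^*}/q=\ip\xi x/q+\lambda\ip\gamma v$. Let $H_j=\|v\|^j\mathrm{He}_j(\ip\gamma v/\|v\|)$, where $\mathrm{He}_j$ is the monic Hermite polynomial, with the limiting value at $v=0$. The $H_j$ are orthogonal in $L^2(\gamma)$ and $\E H_j^2\le j!$. Their generating function gives $e^{\ii\lambda\ip\gamma v}=A_0D_0$, where
\[
A_0=e^{\ii\lambda\ip\gamma v+\lambda^2\|v\|^2/2}=\sum_{j\ge0}\frac{(\ii\lambda)^j}{j!}H_j,\qquad
D_0=e^{-\lambda^2\|v\|^2/2}.
\]
Let $\Gamma_j$ be the tensor product of the $j$ standard Gaussian vectors obtained by splitting $\sqrt j\gamma$. Then $\E[\Gamma_j\Gamma_j^T]=I$, and for fixed $v$,
\begin{equation}\label{eq:hermite}
j^{j/2}\,\E\big[\ip{\Gamma_j}{v^{\otimes j}}\mid\gamma\big]=H_j .
\end{equation}
Indeed, both sides have inner product $\ip wv^j$ with $e^{\ip w\gamma-\|w\|^2/2}$ for every $w$, and these functions span a dense subspace of $L^2(\gamma)$.

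Take three sequences of $J$ group vectors, and let $T_j,T_j',T_j''$ be the tensor products of their first $j$ members. Define
\[
A=\sum_{j=0}^J\frac{(\ii\lambda)^jj^{j/2}}{j!}\ip{\Phi_j\Gamma_j}{\Phi_jT_j},\qquad
D=\sum_{j=0}^J\frac{(-\lambda^2/2)^j}{j!}\ip{\Phi_jT_j'}{\Phi_jT_j''},
\]
where the terms with $j=0$ equal $1$. The client forms $q$ copies of $AD$, using disjoint groups and fresh splittings of the same $\gamma$. It returns their product multiplied by $e^{\ii\ip\xi x}$; call this $S$. Let $\G$ consist of the training and $\gamma$, and let $\bar A,\bar D$ be the means of $A,D$ given $(\G,\zeta)$. Then
\[
\E[S\mid\G,\zeta]=g_\zeta^q,\qquad g_\zeta=e^{\ii\ip\xi x/q}\bar A\bar D .
\]

\subsubsection*{Bounding the second moment}
From $j^j\le e^jj!$ and Cauchy--Schwarz,
\begin{equation}\label{eq:series}
\sum_{j\ge0}\frac{u^jj^{j/2}}{j!}\le\Big(\sum_{j\ge0}2^{-j}\Big)^{1/2}\Big(\sum_{j\ge0}\frac{(2eu^2)^j}{j!}\Big)^{1/2}=\sqrt2\,e^{eu^2}\qquad(u\ge0).
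\end{equation}
By \eqref{eq:z}, the second moment matrices of $T_j,T_j',T_j''$ are at most $4^jI$, and $\Phi_j$ has at most $K^2$ rows. By Minkowski's inequality, the conditional $L^2$ norm of $D$ is at most $Ke^{2\lambda^2}\le K^3$. Treating $A$ in the same way gives $\E[|S|^2\mid\G,\zeta]\le W^q$, where
\[
\sqrt W=K^3\sum_{j=0}^J\frac{(2\lambda)^jj^{j/2}}{j!}\,\E\big[\|\Phi_j\Gamma_j\|^2\mid\G\big]^{1/2}.
\]
Since $\E\|\Phi_j\Gamma_j\|^2\le K^2$, \eqref{eq:series} yields $\E W\le2K^{8+8e}\le K^{32}$.

\subsubsection*{Bounding the bias}
We have $\sum_{j>J}L^j/j!\le2^{-J}K^2$. By \eqref{eq:hermite}, Jensen's inequality and \eqref{eq:series},
\[
\|\bar A-A_0\|_{L^2(\gamma)}\le K2^{-J/2}+\sqrt2K^3e_\zeta,\qquad
|\bar D-D_0|\le K^22^{-J}+K^{1/2}e_\zeta^2 .
\]
Both $|A_0|$ and $|\bar D|$ are at most $K^{1/2}$, and $e_\zeta\le1$. Therefore
\[
\big\|g_\zeta-e^{\ii\ip\xi{\theta_Z^*}/q}\big\|_{L^2(\gamma)}\le K^4\big(2^{-J/2}+e_\zeta\big).
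\]
By \eqref{eq:ezeta}, the sum in condition (ii) of Lemma~\ref{lem:power} is at most $2K^8(K^22^{-J}+J\epsilon/\pi_0)$. This is at most $\delta^3/K^2$ for large $C''$ and some $\epsilon=K^{-O(q)}$. The lemma now gives mean squared error at most $25\delta+4m^{-2}\le K^{-200}$. The training and each call use $K^{O(q)}d^2\le m^{1/3}$ clients when $c$ is small. \qed

\subsection{Proof of Proposition~\ref{prop:decode}}

Change the unit of length so that $r=1$. Let $\mu=K^{-1}\sum_k\delta_{\theta_k^*}$, $s=1/2000$ and $B=\lceil126L\rceil$. We divide $\mu$ into $2^B=K^{O(1)}$ pieces, show that almost all the mass lies in tightly concentrated pieces, and then locate those pieces.

\subsubsection*{A random partition of unity}
Draw independent $\xi_l\sim\N(0,s^{-2}I_d)$ and uniform phases $\phi_l\in[0,2\pi]$, for $l\in[B]$. For $y\in\{\pm1\}^B$ define
\[
p_y(\theta)=\prod_{l=1}^B\frac{1+y_l\cos(\ip{\xi_l}\theta+\phi_l)}2,\qquad d\mu_y=p_y\,d\mu .
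\]
For each $\theta$, this is the law of $B$ independent signs, so $\sum_y\mu_y=\mu$.

Suppose $\|\theta-\theta'\|\ge s$, and let $\mathrm{TV}$ be the total variation distance between the two laws of one sign. Then $\E\,\mathrm{TV}^2\ge(1-e^{-1/2})/4$. The Hellinger affinity is at most $1-\mathrm{TV}^2/2$, and it is multiplicative. Hence
\[
\E\sum_y\sqrt{p_y(\theta)p_y(\theta')}\le e^{-B/21}\le K^{-6}.
\]
Let $x_y$ be a component at which $p_y$ is largest, and let $o_y=\mu_y\{\theta:\|\theta-x_y\|>s\}$. Since $p_y(\theta_k^*)\le\sqrt{p_y(\theta_k^*)p_y(x_y)}$, summing over pairs of components gives $\E\sum_yo_y\le K^{-5}$. So, with probability at least $1-1/K$,
\begin{equation}\label{eq:stray}
\sum_yo_y\le K^{-4}.
\end{equation}

\subsubsection*{Measuring the pieces}
For each $y$ and each center $x$ we estimate
\[
w_y=\int d\mu_y,\qquad u_{yx}=\int e^{-\|\theta-x\|^2/2}d\mu_y,\qquad U_{yx}=\int(\theta-x)e^{-\|\theta-x\|^2/2}d\mu_y .
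\]
Let $\beta_1,\dots,\beta_B$ be independent, equal to $0$ with probability $1/2$ and to $\pm1$ with probability $1/4$ each. Let $\gamma\sim\N(0,I_d)$, $\xi=\sum_l\beta_l\xi_l$ and $\chi_y=\prod_l(y_le^{\ii\phi_l})^{\beta_l}$. Taking expectations over $(\beta,\gamma)$ only,
\[
w_y=\E[\chi_y\varphi(\xi)],\quad
u_{yx}=\E\big[\chi_ye^{-\ii\ip\gamma x}\varphi(\xi+\gamma)\big],\quad
U_{yx}=-\ii\,\E\big[\gamma\chi_ye^{-\ii\ip\gamma x}\varphi(\xi+\gamma)\big].
\]
Given $\beta$ alone, $\xi$ and $\xi+\gamma$ have laws $\N(0,t^2I_d)$, with $t^2=j/s^2$ and $t^2=1+j/s^2$ for some $0\le j\le B$. All these values satisfy $t\le C_1\sqrt L$. We replace $\varphi$ by the corresponding oracle, using $\varphi(0)=1$ when $t=0$.

Let $\eta^2$ be the sum of the two mean squared oracle errors, given the trainings and the $(\xi_l,\phi_l)$. Then $\E\eta^2\le2K^{-200}$. By Cauchy--Schwarz, the replacement changes every $w_y$, $u_{yx}$ and $U_{yx}$ by at most $\eta$. For $U_{yx}$, this uses that $\gamma$ has unit variance in every direction. Replacing the expectations by averages over $M$ independent draws adds a mean squared error of at most $d/M$ to each quantity.

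Now $2^B\le2K^{88}$. By Markov's inequality and a union bound, $M=dK^{O(1)}$ ensures that, with probability at least $0.9$,
\begin{equation}\label{eq:acc}
\text{all the estimates have error at most }2^{-B}K^{-4}.
\end{equation}
We keep their real parts. From now on assume \eqref{eq:stray} and \eqref{eq:acc}.

\subsubsection*{Locating the pieces}
For each $y$, choose the center $x$ with the largest $\widehat u_{yx}$ and set $\widehat x_y=x+\widehat U_{yx}/\widehat u_{yx}$. If $\widehat u_{yx}\le0$, set $\widehat x_y=x$. Call $y$ \emph{good} if $o_y\le w_y/K$ and $w_y\ge2^{-B}K^{-3}$. By \eqref{eq:stray}, the other pieces have total mass at most $2K^{-3}$.

Let $y$ be good, so that its estimation errors are at most $w_y/K$. Some center lies within $1$ of $x_y$, and $e^{-(1+s)^2/2}>0.6$. Hence the chosen center has $u_{yx}\ge w_y/2$. This forces $\|x_y-x\|\le2$, and so $\|\theta-x_y\|e^{-\|\theta-x\|^2/2}\le3$ for all $\theta$. It follows that
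\[
\Big\|x+\frac{U_{yx}}{u_{yx}}-x_y\Big\|\le s+\frac{3o_y}{u_{yx}}\le s+\frac6K .
\]
The estimation errors add $O(1/K)$, so $\|\widehat x_y-x_y\|\le2s$.

Let $\nu$ be the probability measure that gives $\widehat x_y$ a mass proportional to $\max\{\widehat w_y,0\}$. By \eqref{eq:acc}, these masses are within $2K^{-4}$ of $(w_y)$ in $\ell_1$. Sending $\mu_y$ to $\widehat x_y$ therefore leads to a coupling of $\mu$ and $\nu$ under which the distance exceeds $3s$ with probability at most $2K^{-3}+3K^{-4}\le1/(4K)$. Lemma~\ref{lem:round} returns $\widehat\theta$ with loss at most $231s\le1/6$. \qed

\section{Proofs for Section~\ref{sec:results}}\label{app:B}

We again take $\sigma=1$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We prove the bound $O(\rG)$ in two cases:
\begin{enumerate}
\item[(I)] Assumption~\ref{as:G} holds and $n<C_0\log m$;
\item[(II)] Assumption~\ref{as:M} holds and $n\ge C_0\log m$.
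\end{enumerate}
These cases give (a). They also give (b) when $n\ge C_0\log m$, since $\rG\le\rM$. For (b) with smaller $n$, apply case (II) to only $\lfloor e^{n/C_0}\rfloor$ clients. This number satisfies \eqref{eq:range} if the constant in $n\ge C\log(Kd)$ is large enough, and the error is $O(L/n)=O(\rM)$. Every step below uses fresh clients.

\subsubsection*{The halving step}
Suppose we have an $r$-cover with $r\ge C_2\rG$, for a large constant $C_2$. Then every $t\le C_1\sqrt L/r$ is in the range of Proposition~\ref{prop:one} in case (I), and of Proposition~\ref{prop:many} in case (II).

Run Proposition~\ref{prop:decode} independently $O(\log m)$ times, retraining the oracles each time. By Hoeffding's inequality, with probability at least $1-1/m$ more than half of the outputs have loss at most $r/6$. Choose an output that is within $r/3$ of more than half of the outputs, computing $\dist$ by bipartite matching. By the triangle inequality its loss is at most $r/2$, so it is also an $r/2$-cover. The step uses at most $m^{1/2}$ clients. By \eqref{eq:range}, $C_2\rG\le1$, so the step is available for all $r\ge1$.

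It remains to find a cover of radius at most $m^{O(1)}\rG$. From there, $O(\log m)$ halving steps give loss at most $C_2\rG$.

\subsubsection*{A first cover when $n\ge m$}
Let $K^2$ clients compute their own least squares estimates. Each of them satisfies
\[
\E\Big\|\sum_iX_iX_i^T-nI_d\Big\|_F^2\le\kappa nd^2,\qquad \E\Big\|\sum_iX_i\varepsilon_i\Big\|^2\le nd .
\]
So, with probability $1-O(K^{-2})$, every label occurs and every estimate is within $r=2K^2\sqrt{d/n}$ of its own component. A maximal subset of the estimates with mutual distances above $2r$ has at most $K$ points and is a $3r$-cover.

\subsubsection*{A first cover when $n<m$}
Here $\rG\ge1/m$, so a cover of radius $(Kd)^{O(1)}$ suffices. We skip empty scales by least squares, following an idea of \cite{CQW}. Put
\[
M=\lceil4\kappa d^2K^7\rceil,\qquad P=(2K^5Md)^{1/2},\qquad H=(4K^6M)^2+7KP .
\]
We maintain a rule that assigns clients to groups. The groups correspond to a partition of $[K]$, and the rule misassigns a fresh client with probability at most $K^{-5}/M$. Let $D$ be the largest distance between two components in the same group. The algorithm does not know $D$. Initially there is a single group.

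In one epoch, take one observation from each of $M$ clients. With probability at least $1-3K^{-5}$, all these clients are assigned correctly and, by the Chebyshev and Markov inequalities,
\[
\sum_{i:Z_i=k}X_iX_i^T\succeq I_d\quad\text{for all }k,\qquad \sum_i\big(\|X_i\|^2+\varepsilon_i^2\big)\le P^2 .
\]
Fit least squares in each group. Let $r$ be $P$ plus the largest Euclidean norm of a group's residual vector. If $x$ is the fit for the group containing $k$, then the residuals with label $k$ have norm at least $\|\theta_k^*-x\|-P$. So the fits form an $r$-cover. Comparing each fit with any one component of its group gives $r\le P(D+2)$.

If $r\le H^3$, stop. Otherwise $D\ge r/(2P)$. Apply $O(\log H)$ halving steps to obtain an estimate with loss at most $r_1=r/H^2$, and note that $r_1\ge1$. Link two estimated vectors if they are within $Hr_1$ of each other. Through an optimal matching, the connected components define a new partition of $[K]$. Its value of $D$ is at most $KHr_1+2r_1<r/(2P)$, so $D$ has strictly decreased.

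The new rule assigns a client to the group of an estimated vector, chosen as follows.
\begin{itemize}
\item In case (I), choose the vector with the smallest absolute residual on one observation. The residual at the matched vector is a centered Gaussian with standard deviation at most $2r_1$. At any vector in another group, the standard deviation is at least $Hr_1/2$. Comparing these residuals with $\sqrt Hr_1$ bounds the error probability by $4/H+2K/\sqrt H\le K^{-5}/M$.
\item In case (II), use Lemma~\ref{lem:center}. Except with probability $m^{-3}\le K^{-5}/M$, it selects a vector within $O(r_1)$ of the client's component, and such a vector lies in the correct group.
\end{itemize}
Since $D$ is zero or a distance between two components, the procedure stops within $K^2$ epochs. We abort if it does not.

\subsubsection*{Final bound}
There are $O(K^2\log m)\le m^{1/4}$ halving steps in total. So at most $m$ clients are used, and the total failure probability is $O(K^{-2})+m^{-3/4}\le1/K$. The work is $n(Kd)^{O(1)}$ per client and $(Kd)^{O(1)}$ per step. \qed

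\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection*{Part (a)}
Let $N=\lceil2\log(Km)\rceil$ and $s=L/(6N)$. The hypothesis gives $1/N\le s\le1/2$ and $40N^5e^{3Ns}=40N^5\sqrt K\le K$. Take $x,x'$ from Lemma~\ref{lem:match}. With $R=N/(17\,\Xi)$, set $\theta_k=Rx_k\mathbf e_1$ and $\theta_k'=Rx_k'\mathbf e_1$. Then $\dist(\theta,\theta')\ge Rs/2=L/(204\,\Xi)$.

Fix client $j$, put $\ell=\log(Kj)$, and condition on its covariates. Let $a^2$ be the sum of the squares of their first coordinates. The bound $\mathbb P(\chi_n^2>2n+3u)\le e^{-u}$ \cite{LM} gives $a^2\le9(n_j+\ell)$, except with probability $e^{-3\ell}$. Assume that this holds.

The projection of the responses on the first column of the design is sufficient. Under $\theta$ and label $k$, it has law $\N(aRx_k,1)$. For a function $f$ with $|f|\le1$, let $F(u)$ be the mean of $f$ under $\N(2aRu,1)$. Then $F$ is entire and $|F(u)|\le\exp(2a^2R^2(\operatorname{Im}u)^2)$.

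We use Bernstein's theorem \cite[Theorem 8.2]{Tre}. If $F$ is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh b$, then some polynomial of degree $2N$ is within $2Me^{-2Nb}/(e^b-1)$ of $F$ on $[-1,1]$. Take $b=2\ell/N\le1$, so that $\sinh b\le2b$. We may take $M=e^\ell$, because
\[
8a^2R^2b^2\le\frac{288\,(n_j+\ell)\ell^2}{289\,\Xi^2}\le\ell .
\]
The approximation error is then at most $Ne^{-3\ell}$. The polynomial has the same average over $(x_k/2)$ as over $(x_k'/2)$. Hence the two laws of client $j$ are within $(N+1)(Kj)^{-3}$ in total variation. The sum over $j$ is at most $1/K$.

\subsubsection*{Part (b)}
Apply Lemma~\ref{lem:match} with $N=n$ and $s=L/(6n)$. Put $\theta_k=x_k\mathbf e_1/2$ and $\theta_k'=x_k'\mathbf e_1/2$, so that $\dist(\theta,\theta')\ge L/(24n)$. Let $X$ be uniform on $\{\pm1\}^d$. Given $Z=k$, let $Y=\ip X{\mathbf e_1}\,\beta$, where $\beta$ is an independent sign with mean $x_k/2$ in the first model and $x_k'/2$ in the second. Assumption~\ref{as:M} holds in both. Given the label, the probability of any data set of size $n$ is a polynomial of degree at most $n$ in the mean of $\beta$. Its averages over the label agree in the two models. \qed

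\subsection{Proof of Corollary~\ref{cor:rate}}

Suppose two parameters are more than $2\epsilon$ apart and their laws are within $1/K$ in total variation. Then every estimator has loss above $\epsilon$ with probability at least $(1-1/K)/2>1/3$ under one of them. In the stated range $\log(Km)\le2\log m$, so Theorem~\ref{thm:lower} applies. Part (a) gives $\mathcal R_{\mathrm G}\gtrsim L/\Xi$, and $L/\Xi\asymp\rG$ for equal sizes. If $n\ge\log m$, then $\mathcal R_{\mathrm M}\ge\mathcal R_{\mathrm G}$ and $\rM=\rG$. If $n\le\log m$, part (b) gives $\mathcal R_{\mathrm M}\gtrsim\rM$.

For equal sizes, the upper bounds are Theorem~\ref{thm:upper}. For unequal sizes, let $j$ attain the maximum in $\Xi$ and put $j'=\max\{j,j_0\}$. Apply Theorem~\ref{thm:upper} to the first $j'$ clients, with $n_{j'}$ observations each. Since $n_{j'}\ge n_j/2$ and $\log j'\ge\frac12\log(Kj)$, the error is $O(L/\Xi)$. \qed

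\subsection{Proof of Theorem~\ref{thm:sep}}

Let $t=\lceil6\log m\rceil\le7L^2$. Let $D$ be the largest integer in $[1,t]$ with $(2et/D)^D\le K/t^3$. Then $D\le L\le d$. For a small constant $c'$, the value $\lfloor c'L/\log(eQ)\rfloor$ satisfies the inequality. So $D\gtrsim L/\log(eQ)$, and $D\ge\log t$ for large $K$. Since $D+1$ violates the inequality,
\[
(2K)^{1/D}\le(4et^4)^{1/D}\,\frac{2et}D\lesssim\frac tD .
\]
By a volume argument, the unit ball of $\R^D$ contains $2K$ points with mutual distances at least $s=(2K)^{-1/D}\gtrsim D/t$.

These points have at least $2^K$ subsets of size $K$. Associate with each subset the moment tensors of orders $1,\dots,t$ of its uniform distribution. Together they form a vector of norm at most $\sqrt t$, in a space of dimension at most $\binom{t+D}D\le K/t^3$. That ball contains at most $(3\sqrt te^t)^{K/t^3}<2^K$ points with mutual distances above $e^{-t}$. So there are two distinct subsets whose moment differences $M_j$ satisfy $\sum_{j\le t}\|M_j\|^2\le e^{-2t}$. Also $\|M_j\|\le2$ for all $j$.

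Put $a=\sqrt n+2\sqrt t$ and $R=\sqrt{t/10}/a$. Let $\theta,\theta'$ be the two subsets, multiplied by $R$ and embedded in $\R^d$. Both separations and $\dist(\theta,\theta')$ are at least $Rs\gtrsim\rG/\log(eQ)$.

A client's relevant $n\times D$ design matrix $\mathbf X$ has operator norm at most $a$, except with probability $e^{-t/2}$. Condition on such a matrix. Let $g,g'$ be the two densities of the responses relative to $\N(0,I_n)$. Under that reference law, the likelihood ratios of $\N(u,I_n)$ and $\N(u',I_n)$ have inner product $e^{\ip u{u'}}$. Expanding the exponential,
\[
\|g-g'\|_2^2=\sum_{j\ge1}\frac{R^{2j}\|\mathbf X^{\otimes j}M_j\|^2}{j!}\le e^{-2t+t/10}+4\sum_{j>t}\frac{(t/10)^j}{j!}\le3e^{-t}.
\]
The total variation distance is thus at most $2e^{-t/2}$ for one client, and at most $2m^{-2}\le1/K$ for all of them. \qed

\subsection{Proof of Corollary~\ref{cor:snr}}

Put $\rho_0=\sqrt{L/(n+L)}$. For $m=K^Q$ with an integer $Q\ge1$, we have $\rho_0/Q\le\rG\le\rho_0\sqrt{2/Q}$. If $\Delta/\rho_0$ is bounded below, Theorem~\ref{thm:upper} solves the task with a large constant $Q$. If $\Delta/\rho_0\to0$ along a subsequence, fix any $Q$. Eventually the pair in Theorem~\ref{thm:sep} has separations at least $\Delta$ and distance above $2\alpha\Delta$. The two-point argument in the proof of Corollary~\ref{cor:rate} then shows that $K^Q$ clients do not suffice. \qed

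\section{Auxiliary Lemmas}\label{app:C}

The first lemma is a form of the compression scheme of \cite{LL,DK25,CQW}. We include its short proof.

\begin{lemma}[Compression]\label{lem:compress}
Let $v\in\mathbb C^p$ be a random vector with at most $K'$ values and $\|v\|\le1$. Suppose that, for each $j\le N$, a fresh client can produce a scalar $a$ and tensors $T=z_1\otimes\dots\otimes z_j$ and $T'=z_1'\otimes\dots\otimes z_j'$ such that
\[
\E[aTT'^*]=\E\big[v^{\otimes j}(v^{\otimes j})^*\big],\qquad
\E\big|a\,u^*T\,T'^*u'\big|^2\le V\quad\text{for all unit }u,u'.
\]
Using $N\lceil2N^2K'^3p^2V/\epsilon^2\rceil$ clients, one can construct matrices $\Phi_0=1,\Phi_1,\dots,\Phi_N$, each with at most $K'$ orthonormal rows, such that
\[
\E\big[\|v\|^{2j}-\|\Phi_jv^{\otimes j}\|^2\big]\le\epsilon\qquad\text{for all }j\le N .
\]
The expectation is over the training and an independent $v$. Applying $\Phi_j$ to a product tensor takes $O(jK'^2p)$ operations. The matrices are real if the data are real.
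\end{lemma}

\begin{proof}
Given $\Phi_{j-1}$, put $\Psi=\Phi_{j-1}\otimes I_p$ and $y=\Psi v^{\otimes j}$. The matrix $\Sigma=\E[yy^*]$ has size at most $K'p$ and rank at most $K'$. Let $\widehat\Sigma$ be the Hermitian part of the average of $a(\Psi T)(\Psi T')^*$ over $M=\lceil2N^2K'^3p^2V/\epsilon^2\rceil$ clients. Then $\E\|\widehat\Sigma-\Sigma\|_F\le K'p\sqrt{V/M}$.

Let the columns of $U$ be the leading $K'$ orthonormal eigenvectors of $\widehat\Sigma$, or all of them if there are fewer. Set $\Phi_j=U^*\Psi$ and $\widehat P=UU^*$. Let $P$ be an orthogonal projection of the same rank whose range contains that of $\Sigma$. Since $\tr(\widehat P\widehat\Sigma)\ge\tr(P\widehat\Sigma)$,
\[
\tr\big((I-\widehat P)\Sigma\big)\le\tr\big((P-\widehat P)(\Sigma-\widehat\Sigma)\big)\le\sqrt{2K'}\,\|\Sigma-\widehat\Sigma\|_F .
\]
The right side has mean at most $\epsilon/N$. Because $\|v\|\le1$, the expected loss of squared norm at level $j$ is at most the loss at level $j-1$ plus $\epsilon/N$. The recursion $\Phi_j=U^*(\Phi_{j-1}\otimes I_p)$ gives the stated cost.
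\end{proof}

\begin{lemma}[Powering]\label{lem:power}
Let $q\le K$, $\delta=K^{-201}$, $W_0=K^{32}/\delta$ and $\pi_0=\delta W_0^{-q}/K^2$. Let $\G$ be information that determines $\xi$. Each client has a state $\zeta$, independent of $\G$, that takes at most $K^2$ values with probabilities $\pi_\zeta$ and determines its regression vector $\theta_\zeta$. Given $\G$, the clients return i.i.d.\ statistics $S$. Suppose that, for $\G$-measurable $g_\zeta$ and $W$,
\begin{enumerate}
\item[(i)] $\E[S\mid\G,\zeta]=g_\zeta^q$, $\E[|S|^2\mid\G,\zeta]\le W^q$ and $\E W\le K^{32}$;
\item[(ii)] $\sum_{\zeta:\pi_\zeta\ge\pi_0}\E\big|g_\zeta-e^{\ii\ip\xi{\theta_\zeta}/q}\big|^2\le\delta^3/K^2$.
\end{enumerate}
Let $F$ be the average of $\lceil W_0^q/\delta\rceil$ statistics, projected on the unit disc. Then $\E|F-\varphi(\xi)|^2\le25\delta$.
\end{lemma}

\begin{proof}
By Markov's inequality, with probability at least $1-2\delta$ we have $W\le W_0$ and every difference in (ii) has modulus at most $\delta/K$. Condition on such a $\G$. The states in (ii) contribute a bias of at most $(1+\delta/K)^q-1\le2\delta$. The other states have total probability at most $\delta W_0^{-q}$, and $|g_\zeta|^q\le W_0^{q/2}$ by (i). So they also contribute at most $2\delta$. The variance of the average is at most $\delta$, and projection does not increase the error. On the remaining event the squared error is at most $4$. The total is at most $16\delta^2+\delta+8\delta\le25\delta$.
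\end{proof}

\begin{lemma}[Choosing a center]\label{lem:center}
Suppose Assumption~\ref{as:M} holds with $\sigma=1$, that $m\ge K$, and that $n\ge C_0\log m$ for a large constant $C_0$. Given an $r$-cover, a client can use $\lfloor n/2\rfloor$ observations to choose a center $x$ such that $\|\theta_Z^*-x\|\le C'(r+\sqrt{(\log m)/n})$ with probability at least $1-m^{-3}$.
\end{lemma}

\begin{proof}
Condition on $Z$ and write $\theta=\theta_Z^*$. For distinct centers $x,x'$, put $u=(x'-x)/\|x'-x\|$. The variable $\ip Xu(Y-\ip Xx)$ has mean $\ip{\theta-x}u$ and variance at most $\kappa\|\theta-x\|^2+1$. Let $\widehat a(x,x')$ be the median of its averages over $O(\log m)$ equal blocks. By the Chebyshev and Hoeffding inequalities, with probability at least $1-m^{-3}$ all these estimates have error at most $\epsilon(\|\theta-x\|+1)$, where $\epsilon=O(\sqrt{(\log m)/n})\le1/2$.

Choose the center that minimizes the score $\max_{x'\ne x}|\widehat a(x,x')|$; if there is only one center, choose it. A center $x_0$ within $r$ of $\theta$ has score at most $3r/2+\epsilon$. For any other center $x$, taking $x'=x_0$ shows that the score is at least $\|\theta-x\|/2-2r-\epsilon$. So the chosen center satisfies $\|\theta-x\|\le7r+4\epsilon$.
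\end{proof}

\begin{lemma}[Rounding to equal weights]\label{lem:round}
Let $\mu=K^{-1}\sum_k\delta_{\theta_k^*}$, and let $\nu$ be a finitely supported probability measure. Suppose some coupling $(\theta,y)$ of $\mu$ and $\nu$ has $\mathbb P(\|\theta-y\|>a)\le1/(4K)$. From $\nu$, $a$ and $K$, one can compute in polynomial time a $\widehat\theta$ with $\dist(\widehat\theta,\theta^*)\le77a$.
\end{lemma}

\begin{proof}
Call a support point of $\nu$ \emph{heavy} if the closed ball of radius $2a$ around it has $\nu$-mass at least $1/(2K)$. Every component has a heavy point within $a$, and every heavy point has a component within $3a$. Take a maximal set of heavy points with mutual distances above $8a$, and call it the net. Every component is within $9a$ of the net. Let $\nu'$ be the image of $\nu$ under the nearest-point map to the net.

For the analysis, define a second measure $\nu''$ on the net. In the coupling, send $\theta$ to the net point nearest to $y$ if $\|\theta-y\|\le a$, and to the net point nearest to $\theta$ otherwise. This transports $\mu$ to $\nu''$ over distances at most $11a$, and $\nu''$ is within $1/(4K)$ of $\nu'$ in total variation. A net point receives all the mass of any component within $3a$ of it. So every net point has $\nu''$-mass at least $1/K$.

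Join two net points if they are within $22a$. The mass of each $\theta_k^*$ goes to a single connected component of this graph. Hence the $\nu''$-mass of each connected component is a multiple of $1/K$.

The vertices of a connected graph can be ordered so that consecutive ones are at graph distance at most three \cite{Sek}. To do so, traverse a spanning tree depth first, listing vertices of even depth on first entry and vertices of odd depth on last exit. Every second step of the traversal then lists one of its endpoints. Order the net in this way, one connected component after another.

On each interval $((k-1)/K,k/K)$, the quantile function of $\nu''$ in this order takes at most two values. They are consecutive and lie in the same connected component, so they are within $66a$ of each other. Let $\widehat\theta_k$ be the $(k-\frac12)/K$ quantile of $\nu'$. The two distribution functions differ by at most $1/(4K)$, so $\widehat\theta_k$ is one of those values. Thus $\mu$ and $K^{-1}\sum_k\delta_{\widehat\theta_k}$ have a coupling supported on pairs within $77a$. By the Birkhoff--von Neumann theorem, some permutation is supported on such pairs.
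\end{proof}

\begin{lemma}[Equal-weight moment matching with a gap]\label{lem:match}
Let $N$ be a positive integer, $1/N\le s\le1/2$ and $K\ge40N^5e^{3Ns}$. There are $x,x'\in[-2,2]^K$ such that $x_1=0$, $|x_k'|\ge s/2$ for all $k$, and $\sum_kp(x_k)=\sum_kp(x_k')$ for every polynomial $p$ of degree at most $2N$.
\end{lemma}

\begin{proof}
We move one atom from $0$ to $s/2$ and compensate by slightly moving $2N$ heavy nodes. Let $T_N$ be the Chebyshev polynomial, and let $u_1,\dots,u_{2N}$ be the zeros of
\[
\omega(u)=T_N\Big(\frac{1+s^2-2u^2}{1-s^2}\Big).
\]
They satisfy $s<|u_j|<1$. Adjacent zeros of $T_N$ are at least $4/N^2$ apart. So for each $y\in[0,s/2]$, the points $y,u_1,\dots,u_{2N}$ have mutual distances at least $1/(2N^2)$. Moreover,
\[
|\omega(y)|\le\Big(\frac{1+s}{1-s}\Big)^N\le e^{3Ns},\qquad |\omega'(u_j)|\ge4Ns .
\]
The Lagrange basis polynomials of the nodes therefore satisfy
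\[
|\ell_j(y;u)|=\frac{|\omega(y)|}{|\omega'(u_j)|\,|y-u_j|}\le\frac{e^{3Ns}}{2Ns^2}\le\frac N2e^{3Ns}.
\]
If each node moves by at most $\beta=1/(32N^3)$, each mutual distance changes by a relative amount of at most $1/(8N)$. Since $\ell_j$ is a product of $2N-1$ ratios of such differences, its modulus grows by a factor of at most two. Hence $|\ell_j(y;u)|\le Ne^{3Ns}$ throughout this neighborhood of the nodes.

Let $M=\lfloor(K-1)/(2N)\rfloor\ge18N^4e^{3Ns}$. Starting from the zeros of $\omega$ at $y=0$, solve
\[
\frac{du_j}{dy}=-\frac{\ell_j(y;u)}M,\qquad j=1,\dots,2N .
\]
Within the neighborhood, the displacement up to $y=s/2\le1/4$ is at most $1/(72N^3)<\beta$. So the solution exists on $[0,s/2]$ and stays in the neighborhood. If $p$ has degree at most $2N$, Lagrange interpolation is exact for $p'$, and
\[
\frac d{dy}\Big[p(y)+M\sum_jp(u_j)\Big]=p'(y)-\sum_j\ell_j(y;u)\,p'(u_j)=0 .
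\]
Form a vector from one copy of $y$, $M$ copies of each $u_j$, and $K-1-2NM$ copies of $1$. Its values at $y=0$ and $y=s/2$ are the required $x$ and $x'$, because $|u_j|\ge s-\beta\ge s/2$ throughout.
\end{proof}

\end{document}
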